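# Approximate confidence distribution computing with additive summaries: Frequentist coverage without pivots or limit laws

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Approximate confidence distribution computing (ACC) yields valid confidence regions when a Monte Carlo law matches a sampling law. Existing proofs of matching need a pivot or a Gaussian approximation to the summary statistic. We remove both requirements when the data are independent draws from a smooth parametric model and the summary is a sum. Perturb the observed summary once by noise drawn from the acceptance kernel, and let the proposal be nearly constant near the true parameter. Suppose the accepted values fall within $\delta$ of that parameter and the acceptance probability is at least $e^{-L}$. We prove finite-sample coverage bounds governed by $\delta L+\delta^2\sqrt{nL}$, uniformly over the summand, its dimension, the kernel and the tolerance. When $L$ and the model's smoothness bound grow logarithmically, concentration at any polynomial rate faster than $n^{-1/4}$ therefore gives correct coverage. The exponent $1/4$ is sharp. For a scalar parameter, under a locally uniform version of the conditions, root-$n$ concentration gives the optimal error $n^{-1/2}$ up to logarithms. For the unperturbed algorithm at zero tolerance, with a locally flat proposal and any fixed summand, we prove that the Bernstein–von Mises theorem holds if and only if the accepted values are root-$n$ consistent.

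**KEY WORDS:** Approximate Bayesian computing; Bernstein–von Mises; Confidence distribution; Entropy; Finite-sample coverage.

## 1. Introduction

Approximate Bayesian computing (ABC) replaces likelihood evaluation by simulation. A proposed parameter value is kept if the data it generates have a summary statistic resembling the observed one. Summaries are rarely sufficient, so the retained values need not follow the posterior distribution. Thornton and Xie (2017) proposed to judge them by frequentist coverage instead, and allowed the proposal to depend on the data. They called the method approximate confidence distribution computing (ACC).

Their key theorem is conditional. ACC gives confidence regions provided that the Monte Carlo law of a function of the retained values matches the sampling law of a corresponding function of the summary. They verify this matching condition when the density of the summary satisfies classical likelihood regularity conditions (their Theorem 2), and when there is a suitable pivot (their Theorem 3).

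Both routes require knowledge of the law of the summary, which is what a likelihood-free analysis lacks. Both can also fail in simple problems. Take Pareto data with unknown tail index below two, summarized by the sample mean. The limit law is skewed and stable, and its shape and rate both change with the parameter.

We show that for sums of independent observations from a smooth model, the law of the summary need not be identified or approximated. Suppose the proposal is locally flat and the observed summary is perturbed as in Section 1.2. Matching then follows from two properties of the run: the accepted values are close to the truth, and acceptance is not extremely rare. We also treat the unperturbed algorithm at zero tolerance, where we remove all regularity assumptions on the density of the sum.

### 1.1 Confidence Distributions

A data-dependent distribution function $H$ for a scalar parameter is a confidence distribution (CD) if $H(\theta_0)$ is uniform on $(0,1)$ when $\theta_0$ is true (Xie and Singh, 2013). We measure the error of a CD by the Kolmogorov distance between $H(\theta_0)$ and the uniform law. This is the largest coverage error among its one-sided intervals.

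### 1.2 Approximate CD Computing

Let $X_1,\dots,X_n$ be independent with density $f_\theta$, $\theta\in\mathcal P\subset\mathbb R^p$, jointly measurable in $(\theta,x)$. We consider *additive* summaries
$$S_n=\sum_{i=1}^n g(X_i),$$
where $g$ is any measurable map into $\mathbb R^d$. Sample moments, histogram counts, values of the empirical characteristic function and pooled learned features are of this form.

Let $K:\mathbb R^d\to[0,1]$ be an acceptance kernel with positive, finite integral. The usual choice is the indicator of a ball whose radius $\varepsilon$ is the tolerance. We write $dy$ for Lebesgue measure, scaled so that $\int K\,dy=1$. If $g$ takes values in a countable subgroup of $\mathbb R^d$, then $dy$ may instead be scaled counting measure on that subgroup. Given a possibly data-dependent proposal density $r_n$, the algorithm is:

[Step 0] Draw $\xi$ from $K(y)\,dy$, once, and set $Y=S_n+\xi$.

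[Step 1] Draw $\theta^*$ from $r_n$.

[Step 2] Simulate a summary $S_n^*$ under $\theta^*$, and keep $\theta^*$ with probability $K(Y-S_n^*)$.

Steps 1 and 2 are repeated. Step 0 is the noisy ABC device of Fearnhead and Prangle (2012); see also Wilkinson (2013). For exact matching of a discrete summary, $\xi=0$.

Put $A_\theta(y)=E_\theta K(y-S_n)$. This is both an acceptance probability and the density of $Y$. A retained value $\theta_{\rm ACC}$ has conditional law
$$Q(d\theta)=a_n^{-1}r_n(\theta)A_\theta(Y)\,d\theta,\qquad a_n=\int r_n(\theta)A_\theta(Y)\,d\theta,$$
and $a_n$ is the acceptance probability of the run.

### 1.3 Related Work

The closest coverage results are those of Frazier et al. (2018), Li and Fearnhead (2018), and Thornton, Li and Xie (2023). They are asymptotic, keep $d$ fixed, and assume a central limit theorem for the summary together with local limit or density conditions. They allow dependent data and non-additive summaries, which we do not. Lawless et al. (2023) find the limiting shape of the ABC posterior for summaries with unequal rates, assuming limits for small-ball probabilities. Fearnhead and Prangle (2012) prove that noisy ABC is calibrated on average over a prior, whereas our statements hold at the fixed true parameter. Test inversion (Dalmasso et al., 2024; Cabezas et al., 2024) obtains coverage by a separate calibration stage and does not validate the accepted values themselves.

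For the posterior given a mean, Clarke and Ghosh (1995) and Yuan and Clarke (2004) prove asymptotic normality through local limit theory. Recent work on privatized sums also places density or lattice conditions on the summand (Awan, Chen and Molinari, 2026). Le Cam and Yang (1988) give general criteria for local asymptotic normality to survive a reduction of the data. Theorem 3 shows that it always survives reduction to a sum with a fixed summand. To our knowledge neither this result nor the bounds of Theorems 1 and 2 were previously available.

Several ideas in the proofs are borrowed.

- Limit experiments are translation invariant at almost every parameter (Le Cam, 1973). We need a quantitative form of this at a given parameter.
- Small entropy forces a random walk to be nearly translation invariant (Kaimanovich and Vershik, 1983).
- The entropy inequality we use is a form of Shearer's lemma (Chung et al., 1986).
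- Our exchange of the true and the accepted parameter imitates the mass-transport principle (Benjamini et al., 1999).
- Hoeffding decompositions were applied to functions of sums by Dembo, Kagan and Shepp (2001) and Madiman and Barron (2007).

### 1.4 Notation and Outline

The true parameter is $\theta_0$. Unsubscripted $P$ and $E$ refer to $\theta_0$ and include the randomness of the algorithm. We write $\|\cdot\|_{\rm TV}$ for total variation distance, $|B|$ for the volume of $B$, and $Q-a$ for the image of $Q$ under $\theta\mapsto\theta-a$. In Theorems 1 and 2, Corollary 1 and their proofs, $C$ and $O(\cdot)$ denote universal constants.

Section 2 states the results, Section 3 gives examples, and Section 4 concludes. Proofs are in the Appendix.

## 2. Establishing Frequentist Guarantees for ACC

Suppose first that $Y$ comes from a location family and $r_n$ is flat. Then $Q-\theta_0$ and $Q-\theta_{\rm ACC}$ have the same law, and the quantiles of $Q$ are exact confidence limits.

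A general sum behaves almost like a location family. Moving $\theta$ by $\delta$ amounts to changing a fraction of order $\delta$ of the observations, which shifts $S_n$ by a random vector. Unless acceptance is very rare, $Y$ says little about these few observations. Revealing them therefore barely changes $Q$, and once they are revealed the shift can be undone.

Fix $\delta,M>0$, $\eta\in(0,1)$ and $L\ge\max\{p,\log(1/\eta)\}$. Let $B_j$ be the closed ball of radius $j\delta$ about $\theta_0$, write $B=B_1$, and suppose $B_3\subset\mathcal P$.

**Condition 1 (model).** There is a set $G$ with $nP_\theta(X_1\notin G)\le e^{-4L}$ for all $\theta\in B_3$. For $x\in G$, the map $\theta\mapsto f_\theta(x)$ is positive and twice continuously differentiable on $B_3$, with
$$|\nabla\log f_\theta(x)|\le M,\qquad \|\nabla^2\log f_\theta(x)\|\le M^2 .$$

**Condition 2 (run).** With probability at least $1-\eta$,
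$$Q(B)\ge1-\eta,\qquad a_n\ge e^{-L},\qquad \sup_{B_3}r_n\le(1+\eta)\inf_{B_3}r_n .$$

Condition 1 does not involve $g$. If the two derivatives have sub-exponential envelopes, it holds with $M$ of order $L+\log n$. Condition 2 concerns $\theta_0$ alone and allows $r_n$ to depend on the data in any way.

**Theorem 1.** *Assume Conditions 1 and 2, and put*
$$\gamma=\eta+M\delta L+M^2\delta^2\sqrt{nL}.$$
*The following hold for every $n,p,d,g$ and $K$.*

*(a) Let $F$ map absolutely continuous laws on $\mathbb R^p$ to $[0,1]$, with $|F(R)-F(R')|\le\|R-R'\|_{\rm TV}$. Then*
$$|EF(Q-\theta_0)-EF(Q-\theta_{\rm ACC})|\le C\sqrt\gamma .$$

*(b) For $c\neq0$ let $U=Q\{\theta:c^T\theta\le c^T\theta_0\}$. Then*
$$\sup_{0\le\alpha\le1}|P(U\le\alpha)-\alpha|\le C\sqrt\gamma .$$

*(c) If $\phi:[0,1]\to[0,1]$ has two continuous derivatives bounded by one, then*
$$\Big|E\phi(U)-\int_0^1\phi\Big|\le C\gamma .$$

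Part (a) establishes matching for the whole recentred distribution. Part (b) says that each linear marginal of $Q$ is a CD up to the stated error. If $M$ and $L$ are bounded by powers of $\log n$ and $\eta\to0$, the error vanishes whenever $\delta=n^{-b}$ with $b>1/4$. The distribution $Q$ may be skewed or multimodal, and need not converge.

The bound in (b) also covers a finite run. The $k$th smallest of $N$ accepted values of $c^T\theta$ exceeds $c^T\theta_0$ with probability within $C\sqrt\gamma$ of $k/(N+1)$. This follows by comparing $U$ with an independent uniform order statistic.

For joint regions, let $H_j$ be the marginal distribution functions of $Q$. Put $W(\theta)=\max_j|H_j(\theta_j)-1/2|$, and let $q_\alpha$ be the $(1-\alpha)$-quantile of $W$ under $Q$.

**Corollary 1.** *Under Conditions 1 and 2, the rectangle $\{\theta:W(\theta)\le q_\alpha\}$ has coverage within $Cp^{1/2}\gamma^{1/4}$ of $1-\alpha$.*

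### 2.1 Estimation of a Scalar Parameter

For $p=1$ the square root in Theorem 1(b) can be removed. The price is a version of the concentration and acceptance requirements that is uniform near $\theta_0$.

**Condition 3.** There is an estimator $T(Y)$ such that, for all $\theta\in B_3$,
$$P_\theta(|T(Y)-\theta|\ge\delta)\le\eta^2,\qquad E_\theta\log\{1/A_\theta(Y)\}\le L .$$

**Theorem 2.** *Let $p=1$ and $U=Q\{\theta\le\theta_0\}$. Under Conditions 1–3,*
$$\sup_{0\le\alpha\le1}|P(U\le\alpha)-\alpha|\le C\big(\eta+M\delta L+M^2\delta^2\sqrt n\big).$$

When $\delta$ and $\eta$ are of order $n^{-1/2}$ up to logarithms, and $M$ and $L$ are logarithmic, the error is $n^{-1/2}$ up to logarithms. This is the order that Edgeworth expansions give for a general smooth prior (Welch and Peers, 1963). Here the summary need not have such an expansion.

### 2.2 Estimation at Zero Tolerance

We now omit Step 0 and let $\varepsilon\to0$ with $n$ fixed, as Thornton and Xie (2017) do. Let $\tilde f_n(s;\theta)$ be jointly measurable densities of $S_n$ with respect to any dominating measure. This is their *s-likelihood*. The zero-tolerance ACC distribution is
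$$Q_0(d\theta)\propto r_n(\theta)\tilde f_n(S_n;\theta)\,d\theta .$$
In this subsection $\theta_{\rm ACC}$ is drawn from $Q_0$, and $g$ does not depend on $n$.

Assume that the model is differentiable in quadratic mean at the interior point $\theta_0$, with score $\dot\ell$. Let $\mathcal H$ be the set of centred $\varphi\in L^2(P_{\theta_0})$ such that, for every $k$, the sum $\sum_{i\le k}\varphi(X_i)$ is almost surely a function of $S_k$. This is a closed subspace. Let $\tilde\ell$ be the coordinatewise projection of $\dot\ell$ on $\mathcal H$, and put
$$J=E\,\tilde\ell\tilde\ell^{\,T},\qquad \Delta_n=n^{-1/2}\sum_{i=1}^n\tilde\ell(X_i).$$

**Theorem 3.** *Under this differentiability assumption, the following hold for every fixed measurable $g$.*

*(a) For each $h\in\mathbb R^p$,*
$$\log\frac{\tilde f_n(S_n;\theta_0+h/\sqrt n)}{\tilde f_n(S_n;\theta_0)}=h^T\Delta_n-\tfrac12h^TJh+o_P(1).$$

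*(b) Suppose $r_n(\theta_0+h/\sqrt n)/r_n(\theta_0)\to1$ in probability, uniformly on bounded sets of $h$. Then $\sqrt n(\theta_{\rm ACC}-\theta_0)=O_P(1)$ if and only if $J$ is nonsingular and*
$$\big\|Q_0-N(\theta_0+n^{-1/2}J^{-1}\Delta_n,\ n^{-1}J^{-1})\big\|_{\rm TV}\to0\quad\text{in probability.}$$

*(c) Both statements in (b) hold if, in addition, $\sup r_n/r_n(\theta_0)=O_P(1)$, $\sup_\theta E_\theta|g|^q<\infty$ for some $q\ge2$ with $q>p$, and $|E_\theta g-E_{\theta_0}g|\ge c|\theta-\theta_0|$ on $\mathcal P$ for some $c>0$.*

When the statements in (b) hold, let $\hat\theta$ be the vector of marginal medians of $Q_0$. Then $\sqrt n(\hat\theta-\theta_0)$, and $\sqrt n(\theta_{\rm ACC}-\hat\theta)$ given the data, both converge to $N(0,J^{-1})$. This is the matching asserted in Theorem 2 of Thornton and Xie, obtained for sums with none of their conditions on the s-likelihood. The law of $g(X_1)$ may be discrete, singular or mixed.

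If $g$ is square integrable, its centred coordinates lie in $\mathcal H$. Hence $J$ is at least the information of the optimally weighted moment estimator based on $g$.

### 2.3 Guidelines for Selecting $r_n$

A convenient proposal is uniform on a ball around a pilot estimate, with radius four times a high-probability bound $\delta$ on the pilot's error. It is then exactly constant on $B_3$ with high probability. The other requirements reduce to tail bounds through the next lemma.

**Lemma 1.** *Let a statistic $Y$ have densities $q_\theta$ with respect to a measure $\operatorname{vol}$. Let $\mathcal E$ be a measurable set and $D$ a ball about $\theta_0$ contained in $B$. Put*
$$\zeta=P(Y\notin\mathcal E)+\sup_{\theta\in D}\|P_\theta^n-P_{\theta_0}^n\|_{\rm TV}.$$
*For every $x>0$,*
$$P\Big\{\int_{\mathcal P\setminus B}q_\theta(Y)\,d\theta>x\int_Bq_\theta(Y)\,d\theta\Big\}\le\zeta+\frac1{x|D|}\int_{\mathcal P\setminus B}P_\theta(Y\in\mathcal E)\,d\theta,\tag{1}$$
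$$P\Big\{\int_Bq_\theta(Y)\,d\theta<x|D|\Big\}\le\zeta+x\operatorname{vol}(\mathcal E).\tag{2}$$
*In the setting of Section 1.2, if $dy$ is scaled Lebesgue measure and $K$ is the indicator of a ball of radius $\varepsilon$, then*
$$E_\theta\log\{1/A_\theta(Y)\}\le2d\,E_\theta\log(2+|S_n|/\varepsilon).\tag{3}$$

**Corollary 2.** *Let $\mathcal P$ be bounded and $\theta_0$ interior, and fix $b>0$. Suppose that:*

1. *the derivative bounds of Condition 1 hold for all $x$, with fixed $M$, on a fixed neighbourhood of $\theta_0$;*
2. *$g=(g^0,g^1)$, where $g^0$ is fixed and bounded, and $|E_\theta g^0-E_{\theta'}g^0|\ge c|\theta-\theta'|$ on $\mathcal P$ for some $c>0$;*
3. *$g^1$ and the total dimension $d$ may change with $n$, subject only to $|g^1|\le n^b$;*
4. *$K$ is the indicator of a Euclidean ball of radius $\varepsilon\in[n^{-b},\sqrt n]$;*
5. *$r_n$ is uniform on a subset of $\mathcal P$ that contains $B_3$ with probability at least $1-1/n$, where $\delta$ is a sufficiently large constant times $(\log n/n)^{1/2}$.*

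*Then Conditions 1–3 hold for large $n$, with*
$$\gamma=O\big(d\,n^{-1/2}\log^{3/2}n\big).$$
*In particular, Theorem 1 and Corollary 1 give asymptotically correct coverage if $d=o(\sqrt n/\log^{3/2}n)$. For $p=1$, the coverage error is at most of the displayed order.*

The extra summaries $g^1$ may be redundant, degenerate or discontinuous, and their number may grow polynomially.

## 3. Examples

### 3.1 A Sample Mean with Infinite Variance

Let $f_\theta(x)=\theta x^{-\theta-1}$ for $x>1$, with $\mathcal P=[7/4,3]$ and $\theta_0\in(7/4,2)$. Take $g(x)=x$, $r_n$ uniform on $\mathcal P$, and a tolerance $\varepsilon\in[n^{-b},n^{0.7}]$ for a fixed $b$.

The mean $s(\theta)=\theta/(\theta-1)$ satisfies $|s'|\ge1/4$. The inequality of von Bahr and Esseen (1965), with exponent $1.7$, gives
$$P_\theta\{|S_n/n-s(\theta)|>t\}\le Cn^{-0.7}t^{-1.7}.$$

Take $\delta=n^{-0.27}$ and $\mathcal E=\{y:|y/n-s(\theta_0)|\le\delta/8\}$, and let $D$ have radius $n^{-0.503}$. Then $\zeta=O(n^{-0.003})$, and the integral on the right of (1) is $O(n^{-0.511})$. Use (1) with $x=n^{-0.003}$, and (2) with $x$ a large negative power of $n$. This gives Condition 2 with $\eta=O(n^{-0.003})$ and $L\asymp\log n$.

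Condition 1 holds with $G=\{\log x\le5L\}$ and $M=5L+1$. Hence $\gamma\to0$, and $Q$ is an asymptotic CD although the summary is not asymptotically normal.

### 3.2 Limits of the Guarantees

**The exponent $1/4$ is sharp.** Let the data be Cauchy$(\theta,1)$ with $\theta_0=0$, and let $r_n$ be uniform on $[-1,1]$. Match the sum of $g(x)=1\{|x|\le1\}$ exactly. The summary is binomial with success probability $1/2-\pi^{-1}\arctan(\theta^2/2)$.

Hoeffding's inequality and Lemma 1 give Conditions 1 and 2 with $\delta=n^{-1/4}\log n$, $\eta=n^{-1/2}$, $L\asymp\log n$ and constant $M$. The first two terms of $\gamma$ therefore vanish. Yet $Q$ is symmetric about zero, so $U=1/2$ for every sample.

**Additivity cannot simply be dropped.** For $N(\theta,1)$ data with the same $\theta_0$ and $r_n$, match $\lfloor\sqrt n\,\bar X\rfloor$ exactly. Conditions 1 and 2 hold with $\delta=n^{-1/2}\log n$ and $\gamma\to0$. But the summary equals zero with probability greater than $1/3$. So $U$ has an atom of at least that mass, and its Kolmogorov distance from uniformity exceeds $1/6$.

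**The rate $n^{-1/2}$ is optimal.** For $N(\theta,1)$ data with $\theta_0=0$, take $g(x)=x$, $K(y)=e^{-y^2/(2n)}$ and $r_n=N(1,1)$. Conditions 1–3 hold with $\delta$ and $\eta$ of order $n^{-1/2}$ up to logarithms. The mean of $Q$ is nonnegative exactly when $Y/n\ge-2/n$. Therefore
$$P(U\le1/2)=\Phi(\sqrt{2/n}),$$
which differs from $1/2$ by a term of order $n^{-1/2}$.

## 4. Discussion

For additive summaries in a smooth model, the matching condition follows from concentration, a locally flat proposal and a lower bound on the acceptance probability. The proof of Theorem 1 works one observation at a time. It therefore applies unchanged to independent observations with different laws and summands, as in regression with fixed covariates.

Some restrictions remain. Dependent data and summaries such as sample quantiles are not covered. Theorems 1 and 2 use Step 0, without which large tolerances can produce overcoverage (Frazier et al., 2018). We do not know whether the square root in Theorem 1(b) can be removed for $p>1$, or whether the dependence on $L$ is optimal.

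## Appendix

Translate the parameter so that $\theta_0=0$.

### Proof of Theorem 1

We may assume that $\gamma$ is smaller than any convenient universal constant.

**Step 1: Localization.** This step uses only that $\eta$ is small. Let $\bar A(y)=|B|^{-1}\int_BA_\theta(y)\,d\theta$. On the event in Condition 2 we have $(1-\eta)a_n\le(1+\eta)\bar A(Y)$. Hence
$$\bar A(Y)\ge e^{-L}/2,\qquad \int_{B_3\setminus B}A_\theta(Y)\,d\theta\le2\eta\int_BA_\theta(Y)\,d\theta .$$

For $\theta\in B_3$, replace $f_\theta$ by its conditional density on $G$. This changes the law of the sample, and each $A_\theta(y)$, by at most $e^{-4L}$. The gradient of $\log P_\theta(G)$ is $E_\theta(\nabla\log f_\theta\mid G)$. Its Hessian is $E_\theta(\nabla^2\log f_\theta\mid G)+\operatorname{Cov}_\theta(\nabla\log f_\theta\mid G)$. These are bounded by $M$ and $2M^2$. After tripling $M$, the new densities therefore satisfy
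$$|\nabla f_\theta|\le Mf_\theta,\qquad\|\nabla^2f_\theta\|\le M^2f_\theta .\tag{A1}$$
From now on $f_\theta$, $A_\theta$ and $\bar A$ refer to the new model. The symbol $Q$ still denotes the actual output.

Let $Q^y$ have density proportional to $A_\theta(y)1_B(\theta)$, and put $\Lambda(dy,d\theta)=A_0(y)\,dy\,Q^y(d\theta)$. Let $\mathcal G$ be the set of $(y,\theta)$ with $\theta\in B$ and
$$\bar A(y)\ge e^{-2L},\qquad \min\{A_0(y),A_\theta(y)\}\ge e^{-3L},\qquad\int_{B_3\setminus B}A_t(y)\,dt\le C\eta\int_BA_t(y)\,dt .$$

The event $\{A_0(y)<e^{-L}\bar A(y)\}$ has $\Lambda$-probability at most $e^{-L}$, because $\int\bar A\,dy=1$. So does $\{A_\theta(y)<e^{-L}\bar A(y)\}$, by the definition of $Q^y$. Also $3^pe^{-3L}\le e^{-L}\le\eta$. Thus we can couple a pair $(y,\theta)\sim\Lambda$ with the algorithm so that, outside an event of probability $C\eta$,
$$(y,\theta)=(Y,\theta_{\rm ACC})\in\mathcal G,\qquad\|Q-Q^y\|_{\rm TV}\le C\eta .\tag{A2}$$

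**Step 2: Separating a shift from the parameter.** For $a\in B$ and $h\in B_2$, define
$$f_{a,h}=f_a+f_h-f_0 .$$
By (A1) this is a positive density, and $|\log(f_{a,h}/f_{a+h})|\le s:=CM^2\delta^2$. Let $A_{a,h}$ be the density of $Y$ under $f_{a,h}$. Note that $A_{a,0}=A_a$ and $A_{0,h}=A_h$.

Let $A$ and $A'$ denote $A_{a,h}(y)$ and $A_{a+h}(y)$, in either order. By Hoeffding's lemma, the $q$th moment of the likelihood ratio of the two samples is at most $\exp(nq^2s^2/2)$. Since $0\le K\le1$, Hölder's inequality gives
$$A'\le A^{1-1/q}\exp(nqs^2/2).$$
Take $q=\sqrt{L/n}/s$, which exceeds one. Then $A'\le e^{C\gamma}\max(A,e^{-4L})$, and therefore
$$|A_{a,h}(y)-A_{a+h}(y)|\le C\gamma\{A_{a+h}(y)+e^{-3L}\}.\tag{A3}$$

Let $\pi$ be uniform on $B_2$, and set
$$m_a(y)=\int A_{a,h}(y)\,\pi(dh),\qquad Q_a^y(dh)=A_{a,h}(y)\,\pi(dh)/m_a(y).$$
Fix $(y,\theta)\in\mathcal G$. We have $B\subset a+B_2\subset B_3$ and $2^{-p}\bar A(y)\ge e^{-3L}$. Integrating (A3) gives
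$$m_a(y)=\{1+O(\gamma)\}2^{-p}\bar A(y),\qquad\|Q_a^y-(Q^y-a)\|_{\rm TV}\le C\gamma .\tag{A4}$$

We use two choices of $(a,h)$:
$$(a,h)=(0,\theta)\qquad\text{and}\qquad(a,h)=(\theta,-\theta).\tag{A5}$$
For either choice, $A_{a,0}(y)$, $A_{a,h}(y)$ and $m_a(y)$ are at least $e^{-4L}$. On $\mathcal G$, both choices give
$$\frac{A_{a,0}(y)A_{a,h}(y)}{m_a(y)}\,dy\,\pi(dh)=\{1+O(\gamma)\}\,\Lambda(dy,d\theta).\tag{A6}$$

**Step 3: Revealing a few observations.** Put $\lambda=M\delta$ and write
$$f_{a,h}=e_a+(f_h-\lambda f_0),\qquad e_a=f_a-(1-\lambda)f_0 .$$
By (A1) both terms are nonnegative, $\int e_a=\lambda$, and $e_a\le4\lambda f_{a,h}$.

Mark each $X_i\sim f_{a,h}$ independently with probability $e_a(X_i)/f_{a,h}(X_i)$. Let $Z$ record the marked indices and their values. Its law $\nu_a$ does not depend on $h$. Given $Z$, the unmarked observations are independent with density $(f_h-\lambda f_0)/(1-\lambda)$, which does not depend on $a$.

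For fixed $a$ and $y$, let $\rho_h(z)$ be the density with respect to $\nu_a$ of $Z$ given $Y=y$. Thus $\rho_h(z)=A_{a,h}(y\mid z)/A_{a,h}(y)$, where $A_{a,h}(\cdot\mid z)$ is the density of $Y$ given $Z=z$. We claim that
$$\int\rho_h\log\rho_h\,d\nu_a\le4\lambda\log\{1/A_{a,h}(y)\}.\tag{A7}$$

To see this, let $\Pi$ be the law of the sample given $Y=y$. Its density with respect to the product law is at most $1/A_{a,h}(y)$. Its Kullback–Leibler divergence is therefore at most $\log\{1/A_{a,h}(y)\}$. Write this divergence by the chain rule as $\sum_i\kappa_i$, where $\kappa_i$ is the conditional divergence of coordinate $i$ given all earlier ones.

By convexity, the marginal of $\Pi$ on any index set $I'$ has divergence at most $\sum_{i\in I'}\kappa_i$. We can generate $Z$ by first putting each index in $I'$ with probability $4\lambda$, independently of the data, and then thinning the selected observations. Data processing and averaging over $I'$ prove (A7).

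Let $\psi(t)=t^2/(1+|t|)$. It is convex, and $\psi(t)\le2\{(1+t)\log(1+t)-t\}$ for $t\ge-1$. Define
$$D=|\rho_0-1|+|\rho_h-1|+\int|\rho_{h'}-1|\,Q_a^y(dh').$$
Jensen's inequality gives $\int\log\{1/A_{a,h'}(y)\}\,Q_a^y(dh')\le\log\{1/m_a(y)\}$. So on $\mathcal G$, for either choice in (A5), inequality (A7) yields
$$\int\psi(D)\,d\nu_a\le C\lambda L\le C\gamma .\tag{A8}$$

**Step 4: A common reference experiment.** Let $I$ contain each index independently with probability $1-\lambda$. Let $\sigma$ be the product of the law of $I$ and $dy'$. For $\omega=(I,y')$ put
$$b_h(\omega)=EK\Big(y'-\sum_{i\in I}g(X_i')\Big),$$
where the $X_i'$ are independent with density $(f_h-\lambda f_0)/(1-\lambda)$. The $b_h$ are probability densities with respect to $\sigma$, and they are positive on the same set.

Put $\bar b=\int b_h\,\pi(dh)$ and $R^\omega(dh)=b_h(\omega)\pi(dh)/\bar b(\omega)$. Let $\Gamma$ be the law of $R^\omega$ when $\omega$ has density $b_0$. For measurable $F\ge0$,
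$$\Gamma F=\int\pi(dh)\int\frac{b_0(\omega)b_h(\omega)}{\bar b(\omega)}F(R^\omega)\,\sigma(d\omega).\tag{A9}$$

Let $I(z)$ be the set of unmarked indices, and let $s(z)$ be the sum of $g$ over the marked observations. For every $a\in B$, the map
$$(y,z)\mapsto\omega=(I(z),\,y-s(z))$$
sends $dy\,\nu_a(dz)$ to $\sigma$, by translation invariance of $dy$. This is where additivity is used. Under this map,
$$b_{h'}(\omega)=A_{a,h'}(y)\rho_{h'}(z),\qquad \bar b(\omega)=m_a(y)\bar\rho(z),\qquad R^\omega(dh')=\frac{\rho_{h'}(z)}{\bar\rho(z)}\,Q_a^y(dh'),$$
where $\bar\rho=\int\rho_{h'}\,Q_a^y(dh')$.

We may make this substitution in the inner integral of (A9) with a different $a$ for each $h$. Take either $a=0$ or $a=-h$, and discard everything outside $\mathcal G$. By (A6), for either choice in (A5),
$$\Gamma F\ge(1-C\gamma)\int_{\mathcal G}\Lambda(dy,d\theta)\int\varrho\,F(R^\omega)\,d\nu_a,\qquad\varrho=\frac{\rho_0\rho_h}{\bar\rho}.\tag{A10}$$
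When $D\le1/2$, we have
$$|\varrho-1|+\|R^\omega-Q_a^y\|_{\rm TV}\le CD .\tag{A11}$$

**Step 5: Part (a).** By (A11), $\varrho F(R^\omega)\ge F(Q_a^y)-C\min(D,1)$ for every $z$. Since $\min(D,1)^2\le2\psi(D)$, the last term has mean $O(\sqrt\gamma)$. Using (A2), (A4) and the two choices in (A10), we get
$$\Gamma F\ge EF(Q-\theta_0)-C\sqrt\gamma,\qquad\Gamma F\ge EF(Q-\theta_{\rm ACC})-C\sqrt\gamma .$$
Applying these to $1-F$ gives the reverse inequalities. Both expectations are therefore within $C\sqrt\gamma$ of $\Gamma F$.

**Step 6: Part (c).** Let $\Omega=\{h:c^Th\le0\}$. Then $U=(Q-\theta_0)(\Omega)$. The variable $U^*=(Q-\theta_{\rm ACC})(\Omega)$ is exactly uniform, because $Q$ has a density.

Take $F(R)=\phi\{R(\Omega)\}$, and put $u=Q_a^y(\Omega)$. Then
$$\varrho F(R^\omega)=\frac{(1+t_1)(1+t_2)}{1+t_3}\,\phi\Big(\frac{u+t_4}{1+t_3}\Big),$$
where
$$t_1=\rho_0-1,\quad t_2=\rho_h-1,\quad t_3=\bar\rho-1,\quad t_4=\int_\Omega(\rho_{h'}-1)\,Q_a^y(dh').$$
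Each $t_j$ has $\nu_a$-mean zero and satisfies $|t_j|\le D$.

Let $l(t)$ be the linear term of the Taylor expansion at $t=0$. Then
$$\varrho F(R^\omega)\ge\phi(u)+l(t)-C\psi(D).$$
For $D\le1/2$ this is Taylor's theorem. For $D>1/2$ the right side is negative if $C$ is large. By (A8), the inner integral in (A10) is at least $\phi(u)-C\gamma$. The argument of Step 5 now gives $|E\phi(U)-E\phi(U^*)|\le C\gamma$.

**Step 7: Part (b).** Take $F(R)=1\{R(\Omega)\le\alpha\}$ with $\alpha\in[0,1]$. If $u<\alpha$, then (A8), (A11) and Markov's inequality bound the inner integral in (A10) below by
$$1-C\sqrt\gamma-C\gamma/(\alpha-u)^2 .$$
The same bound holds for $1-F$ when $u>\alpha$.

Let $V\ge1$ be independent of everything else, with $P(V>v)=v^{-2}$, so that $EV=2$. Let $\kappa$ be a sufficiently large universal multiple of $\sqrt\gamma$. Use the first choice in (A5) for $F$ and the second for $1-F$. With (A2) and (A4), this gives
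$$P(U+\kappa V\le\alpha)-\kappa\le\Gamma F\le1-P(U^*-\kappa V\ge\alpha)+\kappa\le\alpha+3\kappa .$$
Hence $P(U+\kappa V\le\alpha)\le\alpha+4\kappa$ for all $\alpha\ge0$.

Let $\Delta$ be the supremum in part (b). For $x\in[0,1]$, take $\alpha=x+2\kappa$ and split on $\{V\le2\}$, which has probability $3/4$. We obtain
$$\tfrac34P(U\le x)+\tfrac14(x-\Delta)-2\kappa\le x+6\kappa .$$
Thus $P(U\le x)-x\le\Delta/3+11\kappa$. Replacing $c$ by $-c$ replaces $U$ by $1-U$ and gives the same bound for $x-P(U\le x)$. Therefore $\Delta\le17\kappa$. ∎

### Proof of Corollary 1

For an absolutely continuous law $R$, define $W_R$ from its marginals as $W$ was defined from those of $Q$. Put $u(R)=R\{h:W_R(h)\le W_R(0)\}$.

Under $R$, the variable $W_R$ has a density bounded by $2p$. Also $\sup|W_R-W_{R'}|\le\|R-R'\|_{\rm TV}$. Hence $u$ is $(4p+1)$-Lipschitz in total variation, and $u(Q-\theta_{\rm ACC})$ is uniform.

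Apply Theorem 1(a) to ramp functions of $u$ of width $s$. The Kolmogorov distance of $u(Q-\theta_0)$ from uniformity is then at most $s+Cp\sqrt\gamma/s$. Take $s=(p\sqrt\gamma)^{1/2}$. The coverage event lies between $\{u(Q-\theta_0)<1-\alpha\}$ and $\{u(Q-\theta_0)\le1-\alpha\}$, which completes the proof. ∎

### Proof of Theorem 2

Assume the asserted bound is small, and carry out Step 1 above. In the conditioned model, $T$ has error probability at most $2\eta^2$. The entropy $\int A_\theta\log(1/A_\theta)\,dy$ is at most $2L$. Indeed, the new density is a mixture component of the old one with weight at least $1/2$, and $t\log(1/t)$ is concave and nonnegative on $[0,1]$.

All integrals in $\theta$ below are over $B_3$. Define
$$w(\theta)=\min(1,3-|\theta|/\delta),\qquad H(y)=\frac{\int_{\theta\le0}w(\theta)A_\theta(y)\,d\theta}{\int w(\theta)A_\theta(y)\,d\theta}.$$
By (A2), $|H(Y)-U|\le C\eta$ outside an event of probability $C\eta$. Fix $\alpha\in[0,1]$, and put $u=1\{H\le\alpha\}$ and $\beta(\theta)=\int uA_\theta\,dy$. It suffices to bound $|\beta(0)-\alpha|$.

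**Step 1: An optimality property.** Let $\chi(\theta)=w(\theta)(1\{\theta\le0\}-\alpha)$. Then $\int\chi A_\theta(y)\,d\theta$ has the sign of $H(y)-\alpha$. Hence every measurable $v$ with values in $[0,1]$ satisfies
$$\int\chi(\theta)\int(v-u)A_\theta\,dy\,d\theta\ge0 .\tag{A12}$$

Let $\nu_\pm(dx,dx')$ have density $\{Mf_0(x)\pm\dot f_0(x)\}f_0(x')$, where the dot denotes the derivative in $\theta$. These measures are nonnegative and have mass $M$. Define
$$v_\pm(y)=M^{-1}\int u\{y+g(x)-g(x')\}\,\nu_\pm(dx,dx').$$
We shall show that, for all $\theta\in B_3$,
$$\Big|nM\int(v_\pm-u)A_\theta\,dy\mp\beta'(\theta)\Big|\le C(ML+M^2\delta\sqrt n).\tag{A13}$$
Together with (A12), used for both signs, this gives
$$\Big|\int\chi\beta'\,d\theta\Big|\le C(M\delta L+M^2\delta^2\sqrt n).\tag{A14}$$

**Step 2: Proof of (A13).** Fix $\theta$ and a sign. Let $\tau_x$ translate functions by $g(x)$, so that $\tau_xq(y)=q\{y-g(x)\}$. Put $\bar\tau=E_\theta\tau_{X_1}$. These operators commute, and $A_\theta=\bar\tau^nK$.

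Let $k=\lfloor n/2\rfloor$, $m=n-k$ and $q=\bar\tau^kK$. Let $Y'=\xi+\sum_{i\le k+1}g(X_i)$. The mutual information between $(X_1,\dots,X_{k+1})$ and $Y'$ is at most the entropy of $Y'$, since $K\le1$. Convolution increases entropy, so this is at most $2L$. By independence and symmetry, the information between $X_1$ and $Y'$ is at most $2L/(k+1)\le4L/n$.

Squared Hellinger distance is bounded by Kullback–Leibler divergence. Thus $E_\theta\|\sqrt{\tau_{X_1}q}-\sqrt{\bar\tau q}\|_2^2\le4L/n$. Define
$$d_{x,x'}=\sqrt{\tau_x\tau_{x'}^{-1}q}-\sqrt q .$$
Translation invariance and the triangle inequality give
$$E_\theta\|d_{X_1,X_2}\|_2^2\le16L/n .\tag{A15}$$

Write $\nu_\pm=\varpi(x,x')P_\theta(dx)P_\theta(dx')$, where $0\le\varpi\le CM$. Set
$$\Psi_{x'}=\int\varpi(x,x')(\tau_x\tau_{x'}^{-1}q-q)\,P_\theta(dx),\qquad\bar\Psi=E_\theta\Psi_{X_1}.$$
Since $\tau_x\tau_{x'}^{-1}q-q=2\sqrt q\,d_{x,x'}+d_{x,x'}^2$, we can write $\Psi=2\sqrt q\,\Psi^{(1)}+\Psi^{(2)}$. By (A15),
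$$E_\theta\|\Psi^{(1)}_{X_1}\|_2^2\le CM^2L/n,\qquad E_\theta\|\Psi^{(2)}_{X_1}\|_1\le CML/n .$$
Apply Cauchy–Schwarz and independence to the first part, and the triangle inequality to the second. This gives
$$E_\theta\Big\|\sum_{i\le m}(\Psi_{X_i}-\bar\Psi)\Big\|_1\le CM(\sqrt L+L)\le CML .\tag{A16}$$

The densities of the two marginals of $\nu_\pm$ differ by $\pm\dot f_0$. Hence $E_\theta\tau_{X_1}\Psi_{X_1}=\pm\int\dot f_0(x)\,\tau_xq\,dx$, where $dx$ is the dominating measure of the model. It follows that
$$\frac nm\,E_\theta\Big[\tau_{X_1}\cdots\tau_{X_m}\sum_{i\le m}(\Psi_{X_i}-\bar\Psi)\Big]=\pm n\int\dot f_0(x)\,\tau_x\bar\tau^{n-1}K\,dx-n\bar\tau^m\bar\Psi .$$
The left side has $L^1$ norm at most $CML$, by (A16). Integrating the right side against $u$ gives
$$\pm E_\theta\Big[u(Y)\sum_{i=1}^n\frac{\dot f_0(X_i)}{f_\theta(X_i)}\Big]-nM\int(v_\pm-u)A_\theta\,dy .$$

Replacing $\dot f_0$ by $\dot f_\theta$ turns this expectation into $\beta'(\theta)$. The variables $(\dot f_0-\dot f_\theta)(X_i)/f_\theta(X_i)$ are independent, centred and bounded by $CM^2\delta$. The replacement therefore costs at most $CM^2\delta\sqrt n$. This proves (A13).

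**Step 3: Boundary terms.** Integration by parts gives
$$\int\chi\beta'\,d\theta=\beta(0)-\alpha-\frac{1-\alpha}\delta\int_{-3\delta}^{-2\delta}\beta\,d\theta+\frac\alpha\delta\int_{2\delta}^{3\delta}(1-\beta)\,d\theta .$$

Put $b(\theta)=E_\theta[\{1-H(Y)\}1\{T(Y)<-\delta\}]$. Since $(1-\alpha)u\le1-H$, we have $(1-\alpha)\beta(\theta)\le b(\theta)+2\eta^2$ for $\theta\le-2\delta$. The definition of $H$ gives
$$\int wb\,d\theta=\int_{\theta>0}w(\theta)P_\theta\{T(Y)<-\delta\}\,d\theta\le6\delta\eta^2 .$$
Splitting according to whether $w\le\eta$, we obtain $\delta^{-1}\int_{-3\delta}^{-2\delta}b\,d\theta\le7\eta$.

The other boundary term is bounded in the same way, using $\alpha(1-u)\le H$. Both are $O(\eta)$, and (A14) completes the proof. ∎

### Proof of Theorem 3

**Step 1: A sum forgets everything orthogonal to $\mathcal H$.** Let $\varphi\in L^2(P_0)$ be centred and orthogonal to $\mathcal H$. Put
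$$V_n=E\Big[n^{-1/2}\sum_{i\le n}\varphi(X_i)\,\Big|\,S_n\Big].$$
We show that $\|V_n\|_2\to0$.

Let $\varphi_n(x)=\sqrt n\,E(V_n\mid X_1=x)$. Then $\|V_n\|_2^2=\langle\varphi,\varphi_n\rangle$. The Hoeffding decomposition of the symmetric statistic $V_n$ gives
$$\|V_n\|_2^2=\sum_{j\ge1}\binom nj\sigma_j^2\le\|\varphi\|_2^2,\qquad\|\varphi_n\|_2^2=n\sigma_1^2 ,$$
where $\sigma_j^2$ is the variance of its kernel of order $j$. In particular, $(\varphi_n)$ is bounded in $L^2$. For fixed $k$,
$$\Big\|\sqrt n\,E(V_n\mid X_1,\dots,X_k)-\sum_{i\le k}\varphi_n(X_i)\Big\|_2^2=n\sum_{j=2}^k\binom kj\sigma_j^2\le\frac{k(k-1)}{n-1}\|\varphi\|_2^2 .$$

By additivity, the conditional expectation on the left is a function of $S_k$. Square-integrable functions of $S_k$ form a weakly closed subspace. Hence every weak limit point of $(\varphi_n)$ belongs to $\mathcal H$, and so $\langle\varphi,\varphi_n\rangle\to0$.

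**Step 2: Part (a).** We use two standard facts (van der Vaart, 1998, Lemma 25.34 and Theorem 7.2). Differentiability in quadratic mean passes to any statistic, with the score replaced by its conditional expectation. For independent replicates it implies local asymptotic normality.

Divide the sample into blocks of a fixed size $m$. Retain the block sums and the fewer than $m$ leftover observations. The score of one block sum is
$$\sum_{i\le m}\tilde\ell(X_i)+\sqrt m\,V_m ,$$
where $V_m$ is formed from $\dot\ell-\tilde\ell$ as in Step 1. The log likelihood ratio of $h/\sqrt n$ against $0$ for the retained data is therefore
$$h^T\Delta_n^{(m)}-\tfrac12h^TJ_mh+o_P(1).$$
Here $J_m=J+EV_mV_m^T$ and $\limsup_nE|\Delta_n^{(m)}-\Delta_n|^2\le E|V_m|^2$.

By Step 1 we may let $m\to\infty$ slowly enough that this likelihood ratio, $\mathcal L_n'$, satisfies $\mathcal L_n'/Z_n\to1$ in probability, where
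$$Z_n=Z_n(h)=\exp\big(h^T\Delta_n-\tfrac12h^TJh\big).$$
The limit law of $\mathcal L'_n$ has mean one, and $E\mathcal L_n'\le1$. Thus $\mathcal L_n'$ is uniformly integrable and $E\mathcal L_n'\to1$.

Let $\mathcal L_n$ be the s-likelihood ratio. Since $S_n$ is a function of the retained data, $\mathcal L_n\ge E(\mathcal L_n'\mid S_n)$. Also $E\mathcal L_n\le1$, so the difference tends to zero in $L^1$.

By the definition of $\mathcal H$, the variable $Z_n$ is a function of $S_n$. Hence, for every constant $t$,
$$\|E(\mathcal L_n'\mid S_n)-\mathcal L_n'\|_1\le2\|\mathcal L_n'-\min(Z_n,t)\|_1 .$$
The upper limit of the right side tends to zero as $t\to\infty$. Thus $\|\mathcal L_n-\mathcal L_n'\|_1\to0$, which proves (a).

**Step 3: Part (b).** On $\{|\Delta_n|\le t\}$, the function $Z_n(h)$ is bounded above and away from zero on bounded sets of $h$. By Step 2, $E[|\mathcal L_n(h)-Z_n(h)|;\,|\Delta_n|\le t]\to0$ for each $h$. Dominated convergence and tightness of $\Delta_n$ give
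$$\int_{|h|\le R}|\mathcal L_n(h)-Z_n(h)|\,dh\to0\quad\text{in probability, for every }R .$$
So the conditional law of $h=\sqrt n\,\theta_{\rm ACC}$, restricted to $|h|\le R$, is asymptotically equivalent in total variation to the density proportional to $Z_n(h)$ on that ball.

If $Jv=0$ for some $v\ne0$, then $Z_n$ is invariant under translation along $v$. A large ball contains arbitrarily many disjoint translates of a given ball in that direction. Every fixed ball then has vanishing mass, and $h$ is not tight.

If $J$ is nonsingular, then $Z_n$ is proportional to the $N(J^{-1}\Delta_n,J^{-1})$ density. Under tightness, letting $R\to\infty$ proves the asserted convergence. The converse is immediate.

**Step 4: Part (c).** Apply (1) to $S_n$, with $\delta=R/\sqrt n$, a ball $D$ of radius $\rho/\sqrt n$, and
$$\mathcal E=\{s:|s/n-E_0g|\le c\delta/2\}.$$
Rosenthal's and Markov's inequalities give $P(S_n\notin\mathcal E)\le CR^{-q}$. They also give $P_\theta(S_n\in\mathcal E)\le C(\sqrt n|\theta|)^{-q}$ for $\theta\notin B$. Differentiability in quadratic mean bounds the total variation term by $C\rho$ for large $n$.

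The right side of (1) is therefore at most
$$C\{\rho+R^{-q}+R^{p-q}/(x\rho^p)\}.$$
Outside the event in (1), $Q_0(B^c)\le x\sup r_n/\inf_Br_n$. This ratio is $O_P(1)$, with a bound that asymptotically does not depend on $R$. Choose $x$ and $\rho$ small and then $R$ large to obtain tightness. ∎

### Proof of Lemma 1

Let $\bar q=|D|^{-1}\int_Dq_\theta\,d\theta$. Intersecting an event with $\{Y\in\mathcal E\}$, and replacing the law of $Y$ by $\bar q$, costs at most $\zeta$.

On the event in (1), $\bar q(Y)\le(x|D|)^{-1}\int_{\mathcal P\setminus B}q_\theta(Y)\,d\theta$. On the event in (2), $\bar q(Y)<x$. Integrating these bounds over $\mathcal E$ proves both inequalities.

For (3), the ball of radius $\varepsilon$ has $dy$-measure one, so $\int(1+|y|/\varepsilon)^{-2d}\,dy\le1$. Gibbs' inequality bounds the entropy of $Y$ by $2dE_\theta\log(1+|Y|/\varepsilon)$. Finally, $|Y|\le|S_n|+\varepsilon$. ∎

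### Proof of Corollary 2

Let $Y^0$ be the part of $Y$ corresponding to $g^0$. The noise moves $Y^0/n$ by at most $n^{-1/2}$. If the constant in $\delta$ is large, Hoeffding's inequality gives, for every $\theta\in\mathcal P$,
$$P_\theta\{|Y^0/n-E_\theta g^0|>c\delta/4\}\le n^{-p-2}.$$

Take $\eta=n^{-1/2}$ and
$$\mathcal E=\{y:|y^0/n-E_0g^0|\le c\delta/4,\ |y|\le n^{b+2}\}.$$
Let the radius of $D$ be a small constant times $1/n$. Then $\zeta\le\eta/4$, $\operatorname{vol}(\mathcal E)\le n^{(2b+2)d}$, and $P_\theta(Y\in\mathcal E)\le n^{-p-2}$ for $\theta\notin B$.

Use (1) with $x=\eta$ and (2) with $x=n^{-1-(2b+2)d}$. This gives Condition 2 with $L\asymp d\log n$. Condition 1 holds by assumption.

Inequality (3) gives the entropy bound in Condition 3. For $T$, take a measurable point that minimizes $|Y^0/n-E_\theta g^0|$ to within $c\delta/4$. The Hoeffding bound shows that $|T-\theta|<\delta$ with probability at least $1-\eta^2$. Substituting $\delta$, $\eta$ and $L$ into $\gamma$ completes the proof. ∎
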